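\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\J}{\mathcal{J}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The Jensen Gap]{Bounds on the Jensen Gap:
Deriving the Lower Bound from the Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Sitharam and Roitberg bounded the Jensen gap by absolute central
moments: from above for functions with power-type growth, and from below
for functions with a strict global minimum at the mean. They proved the
two bounds separately. We show that one proof serves for both. The lower
bound, with the same constant, follows by applying the upper bound to a
reciprocal function and using the Cauchy--Schwarz inequality once. The
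reduction also determines exactly when that constant is positive. This
requires a condition missing from the original statement, which holds
automatically for continuous functions.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random variable with mean $\mu$. Jensen's inequality
\cite{jensen} says that the \emph{Jensen gap}
\[
\J(f)=\E{f(X)}-f(\mu)
\]
is nonnegative when $f$ is convex. For any $f$, the gap is the error made
in exchanging $f$ with the expectation. The variance, the bias of a
function of a sample average, and the divergences of information theory
are all of this form; see \cite{gsr,huwang}.

When $X$ is concentrated near $\mu$, it is natural to compare the gap with
the moments $\sigma_p=\E{|X-\mu|^p}^{1/p}$. Gao, Sitharam and Roitberg
\cite{gsr} did so in both directions, without assuming convexity or
differentiability. Our purpose is to give a simpler proof of their
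results.

Throughout, $I\subseteq\mathbb{R}$ is a closed set containing $\mu$ and at
least one other point, $X$ takes values in $I$, and $f:I\to\mathbb{R}$ is
Borel measurable. We write $r=|x-\mu|$ and $R=|X-\mu|$. Every zeroth
power, including $\sigma_0^0$, equals $1$, and $u=\Omega(v)$ means that
$u\geq cv$ near the limit point for some $c>0$. Moments that appear in an
inequality are assumed finite.

The only integral inequality we need is H\"older's: for integrable
$U,V\geq0$ and $0<\theta\leq1$,
\begin{equation}\label{eq:holder}
\E{U^\theta V^{1-\theta}}\leq\E{U}^\theta\,\E{V}^{1-\theta}.
\end{equation}
(This is trivial if $\theta=1$ or if either mean is zero. Otherwise scale
both means to $1$ and take expectations in
$U^\theta V^{1-\theta}\leq\theta U+(1-\theta)V$.)

An elementary observation explains our approach. Let $\alpha>0$, suppose
that $f(x)>f(\mu)$ for $x\neq\mu$, and define the \emph{reciprocal
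function}
\begin{equation}\label{eq:star}
f^*(x)=\frac{r^\alpha}{f(x)-f(\mu)}\quad(x\neq\mu),\qquad f^*(\mu)=0.
\end{equation}
The nonnegative variables $f(X)-f(\mu)$ and $f^*(X)$ have product
$R^\alpha$, and their means are $\J(f)$ and $\J(f^*)$. If these are
finite, the Cauchy--Schwarz case $\theta=1/2$ of \eqref{eq:holder} gives
\begin{equation}\label{eq:product}
\J(f)\,\J(f^*)\geq\sigma_{\alpha/2}^{\alpha}.
\end{equation}
Thus an upper bound on the gap of $f^*$ yields a lower bound on the gap
of $f$.

\subsection{Contribution and Comparison}

We prove the following bounds of \cite{gsr} with their original constants.
\begin{itemize}
\item If $f$ is locally bounded, and $f(x)-f(\mu)$ is $O(r^\alpha)$ at
$\mu$ and $O(r^n)$ at infinity, where $0\leq\alpha\leq n$, then
\[
|\J(f)|\leq M\left(\sigma_\alpha^\alpha+\sigma_n^n\right)
\]
with an explicit finite constant $M$ (Theorem~\ref{thm:upper}).
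\item If $f(x)>f(\mu)$ for $x\neq\mu$, $\alpha>0$ and
$0\leq\beta\leq\alpha$, then
\[
\J(f)\geq m\,
\frac{\sigma_{\alpha/2}^\alpha}{1+\sigma_{\alpha-\beta}^{\alpha-\beta}}
\]
with an explicit constant $m\geq0$ (Theorem~\ref{thm:lower}).
\end{itemize}

The simplification comes from allowing $\alpha=0$ in the upper bound, a
case excluded in \cite{gsr}. The denominator of the lower bound is then
\emph{the upper bound with exponents $(0,\alpha-\beta)$}, and $1/m$ is
exactly the constant $M$ of $f^*$.

The only earlier proofs of these two statements that we know are those in
\cite{gsr}. There the lower bound is proved from the beginning: one
introduces a comparison function, finds its asymptotics at $\mu$ and at
infinity, combines estimates on three regions, and then introduces two
more functions and evaluates three integrals. Here the single function
$f^*$ replaces these steps, and the growth conditions are analyzed once
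for both bounds. We also show that the two-parameter extension of the
lower bound in \cite{gsr} is implied by its one-parameter special case
(Theorem~\ref{thm:general}). The integration step in the upper bound is
unchanged from \cite{gsr}, and the Cauchy--Schwarz and H\"older
inequalities are used there too.

One assertion of \cite{gsr} has to be narrowed, because it is false as
stated. The strict minimum and the growth conditions at $\mu$ and infinity
do not imply $m>0$ (Proposition~\ref{prop:counter}). We prove the
inequality under the original hypotheses, and we give the necessary and
sufficient condition for $m>0$. For continuous or convex $f$ it adds
nothing to those hypotheses.

The idea behind \eqref{eq:product} is not new. It underlies a standard
proof of Pinsker's inequality, usually credited to Kemperman
\cite{kemperman}. Gilardoni \cite[Lemma~1 and Corollary~2]{gilardoni}
applies H\"older's inequality to a quotient of the form \eqref{eq:star} to
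bound $f$-divergences from below, and his is the closest argument to ours.
What we add is the reduction of one theorem of \cite{gsr} to the other,
including its hypotheses and its constant. Among other related results,
Liao and Berg \cite{liao} bound the gap of a twice differentiable function
by multiples of the variance, and Mazur et al.\ \cite{mazur} use Taylor
expansions of higher order.

Two examples from \cite{gsr} show how $f^*$ is used. In both, $\mu=1$ and
$\alpha=2$, and we add an affine function, which leaves the gap unchanged.

\begin{example}
For the gap of $x^4$ on $\mathbb{R}$, take
$f(x)=x^4-4x+3=(x-1)^2(x^2+2x+3)$. Since $x^2+2x+3\geq2$, we have
$f^*\leq1/2$. Then \eqref{eq:product} gives $\E{X^4}-1\geq2\sigma_1^2$,
which is the bound in \cite{gsr}.
\end{example}

\begin{example}
For the gap of $-\sqrt{x}$ on $[0,\infty)$, take
$f(x)=\frac12(\sqrt{x}-1)^2$. Then
$f^*(x)\leq2(\sqrt{x}+1)^2\leq4(x+1)$, so $\J(f^*)\leq8$ and
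$1-\mathbb{E}[\sqrt{X}]\geq\sigma_1^2/8$. The bound in \cite{gsr} is
smaller by the factor $1+\sigma_1$. The stronger form is the classical
inequality between the Hellinger and total variation distances; see
\cite{gilardoni}.
\end{example}

\section{First Main Result: Upper bound}

We begin with the upper bound, including the case $\alpha=0$. We also
record that its conditions are necessary for the constant to be finite.

\begin{theorem}\label{thm:upper}
Let $0\leq\alpha\leq n$. The constant
\[
M=\sup_{x\in I\setminus\{\mu\}}\frac{|f(x)-f(\mu)|}{r^\alpha+r^n}
\]
is finite if and only if the following conditions hold:
\begin{itemize}
\item[(U1)] $f$ is bounded on compact subsets of $I$;
\item[(U2)] $|f(x)-f(\mu)|=O(r^\alpha)$ as $x\to\mu$;
\item[(U3)] $|f(x)|=O(|x|^n)$ as $|x|\to\infty$.
\end{itemize}
In that case, for every distribution on $I$ with mean $\mu$,
\begin{equation}\label{eq:upper}
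|\J(f)|\leq M\left(\sigma_\alpha^\alpha+\sigma_n^n\right)
\leq M\left(1+\sigma_n^{n-\alpha}\right)\sigma_n^\alpha.
\end{equation}
\end{theorem}

\begin{proof}
Under the three conditions, the quotient defining $M$ is bounded near each
point of the compact space $I\cup\{\infty\}$: near $\mu$ by (U2), near
$\infty$ by (U3), and elsewhere by (U1). Hence it is bounded.

Conversely, if $M<\infty$, then $|f(x)-f(\mu)|\leq M(r^\alpha+r^n)$ on
$I$. This implies the three conditions, and taking expectations gives the
first inequality in \eqref{eq:upper}. The second follows from
$\sigma_\alpha^\alpha\leq\sigma_n^\alpha$, which is trivial for $\alpha=0$
and is otherwise \eqref{eq:holder} with $U=R^n$, $V=1$ and
$\theta=\alpha/n$.
\end{proof}

\subsection{Tightness of the upper bound}\label{sec:upper-tight}

Suppose that $I=\mathbb{R}$ and that $f$ is symmetric about $\mu$.
Following \cite{gsr}, let $X=\mu\pm s$ with equal probabilities, where
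$s>0$. Then
\begin{equation}\label{eq:twopoint}
\J(f)=f(\mu+s)-f(\mu),\qquad \sigma_p^p=s^p\quad(p\geq0).
\end{equation}
The supremum over $s$ of $|\J(f)|/(\sigma_\alpha^\alpha+\sigma_n^n)$ is
therefore $M$. For such $f$, no smaller constant works in
\eqref{eq:upper}.

\section{Second Main Result: Lower bound}

We now deduce the lower bound and then extend it to other moments.
Sections~\ref{sec:lower-tight} and~\ref{sec:convex} discuss the constant.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$ and $0\leq\beta\leq\alpha$, suppose that $f(x)>f(\mu)$ for
$x\neq\mu$, and put
\[
m=\inf_{x\in I\setminus\{\mu\}}
\bigl(f(x)-f(\mu)\bigr)\left(r^{-\alpha}+r^{-\beta}\right).
\]
For every distribution on $I$ with mean $\mu$,
\begin{equation}\label{eq:lower}
\J(f)\geq m\,
\frac{\sigma_{\alpha/2}^\alpha}{1+\sigma_{\alpha-\beta}^{\alpha-\beta}}.
\end{equation}
Moreover, $m>0$ if and only if the following conditions hold:
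\begin{itemize}
\item[(L1)] $f-f(\mu)$ is bounded away from zero on compact subsets of
$I\setminus\{\mu\}$;
\item[(L2)] $f(x)-f(\mu)=\Omega(r^\alpha)$ as $x\to\mu$;
\item[(L3)] $f(x)-f(\mu)=\Omega(r^\beta)$ as $|x|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:upper} to $f^*$ with exponents $(0,\alpha-\beta)$.
By \eqref{eq:star}, its constant is
\[
\sup_{x\in I\setminus\{\mu\}}\frac{f^*(x)}{1+r^{\alpha-\beta}}
=\frac1m\in(0,\infty].
\]
Conditions (U2) and (U3) become (L2) and (L3), and given (L2), condition
(U1) becomes (L1). This proves the criterion for $m>0$.

Inequality \eqref{eq:lower} is trivial if $m=0$ or $\J(f)=\infty$.
Otherwise, \eqref{eq:product} and \eqref{eq:upper} give
\[
\sigma_{\alpha/2}^\alpha\leq\J(f)\,\J(f^*)
\leq\J(f)\,\frac{1+\sigma_{\alpha-\beta}^{\alpha-\beta}}{m}.\qedhere
\]
\end{proof}

For a function with a strict global maximum at $\mu$, apply the theorem to
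$-f$. Other moments are reached by taking powers of $f^*$.

\begin{theorem}\label{thm:general}
In the setting of Theorem~\ref{thm:lower}, let $W=1+R^{\alpha-\beta}$. For
real numbers $k>0$, $1<q\leq k+1$ and $p=q/(q-1)$,
\begin{equation}\label{eq:general}
\J(f)\geq m\,\frac{\sigma_{\alpha k/(k+1)}^\alpha}{\E{W^k}^{1/k}}
\geq m\,\frac{\E{R^{\alpha/p}\,W^{(k+1)/q-1}}^p}{\E{W^k}^{p/q}}.
\end{equation}
\end{theorem}

\begin{proof}
For the first inequality we may assume $m>0$ and $\J(f)<\infty$. Use
\eqref{eq:holder} with $U=f(X)-f(\mu)$, $V=f^*(X)^k$ and $\theta=k/(k+1)$.
Since $f^*(X)\leq W/m$, it gives
\[
\sigma_{\alpha k/(k+1)}^\alpha\leq\J(f)\,\E{f^*(X)^k}^{1/k}
\leq\frac{\J(f)}{m}\,\E{W^k}^{1/k}.
\]
For the second, use \eqref{eq:holder} with $U=R^{\alpha k/(k+1)}$, $V=W^k$
and $\theta=(k+1)/(kp)$, which is at most $1$ because $q\leq k+1$. Raised
to the power $p$, it reads
\[
\E{R^{\alpha/p}\,W^{(k+1)/q-1}}^p
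\leq\sigma_{\alpha k/(k+1)}^\alpha\,\E{W^k}^{p/q-1/k}.\qedhere
\]
\end{proof}

Suppose that $k$ is an integer and that $q>1$ is a divisor of $k+1$. With
$d=(k+1)/q-1$ and $\gamma=\alpha-\beta$, the binomial theorem turns the
last member of \eqref{eq:general} into
\[
m\left[\sum_{l=0}^{d}\binom{d}{l}
\sigma_{\alpha/p+l\gamma}^{\alpha/p+l\gamma}\right]^{p}
\left[\sum_{l=0}^{k}\binom{k}{l}\sigma_{l\gamma}^{l\gamma}\right]^{-p/q}.
\]
This is the general lower bound of \cite[Section~3]{gsr}. The middle
member of \eqref{eq:general} is its case $q=k+1$, which is singled out
there for convenience. We see that it is also the strongest choice for
each $k$.

\subsection{Tightness of the lower bound}\label{sec:lower-tight}

Again let $I=\mathbb{R}$ and let $f$ be symmetric about $\mu$. For the
distributions in \eqref{eq:twopoint},
\[
\J(f)\,
\frac{1+\sigma_{\alpha-\beta}^{\alpha-\beta}}{\sigma_{\alpha/2}^\alpha}
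=\bigl(f(\mu+s)-f(\mu)\bigr)\left(s^{-\alpha}+s^{-\beta}\right).
\]
The infimum over $s$ is $m$, so for such $f$ no larger constant works in
\eqref{eq:lower}.

The statement in \cite{gsr} asserts $m>0$ without (L1). Its proof takes a
positive function on a compact set to be bounded away from zero, which can
fail if the function is discontinuous. A different choice of constant
cannot repair the assertion.

\begin{prop}\label{prop:counter}
Let $I=\mathbb{R}$, $\mu=0$ and $\alpha=\beta=2$. There is a function with
$f(x)>f(0)$ for $x\neq0$, satisfying \textup{(L2)} and \textup{(L3)}, for
which no positive constant in place of $m$ makes \eqref{eq:lower} hold for
all distributions with mean $0$.
\end{prop}

\begin{proof}
Let $f(x)=|x|-1$ for $1<|x|<2$, and $f(x)=x^2$ otherwise. The stated
conditions hold. Take $X=\pm s$ with equal probabilities and let
$s\downarrow1$. Then $\J(f)=s-1\to0$, whereas
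$\sigma_1^2/(1+\sigma_0^0)=s^2/2\to1/2$.
\end{proof}

\subsection{The lower bound for continuous or convex functions}
\label{sec:convex}

For the usual classes of functions, the original statement holds without
change, including the positivity of the constant.

\begin{prop}
Suppose that $f(x)>f(\mu)$ for $x\neq\mu$. If $f$ is lower semicontinuous,
or if $I$ is an interval and $f$ is convex, then \textup{(L1)} holds.
\end{prop}

\begin{proof}
It suffices that $f$ attain its minimum on each nonempty compact set
$K\subseteq I\setminus\{\mu\}$. A lower semicontinuous function does so. A
convex function minimized at $\mu$ is monotone on each side of $\mu$, so
on each side its minimum over $K$ is attained at the point nearest $\mu$.
\end{proof}

\section{Further Discussion, Conclusion and Open problems}

Both bounds of \cite{gsr} rest on one growth estimate, applied to $f$ for
the upper bound and to $f^*$ for the lower bound. Inequality
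\eqref{eq:product} needs no growth conditions, only a strict global
minimum at $\mu$ and finite gaps. Any other upper bound on $\J(f^*)$ can
therefore be inserted into it, as in the square root example.

Our proofs use $\E{X}=\mu$ only to identify $\E{f(X)-f(\mu)}$ with the
Jensen gap. For functions on $\mathbb{R}$ that are symmetric about $\mu$,
this loses nothing in the constants of \eqref{eq:upper} and
\eqref{eq:lower}. For other functions, an affine shift can improve the
constants without changing the gap, and we have not determined the best
constants in that case.

\end{document}
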